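# Attainable bias and variance of the Bayesian-mean decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of perception often assume that a noisy representation of a stimulus is decoded by its posterior mean. The bias and variance of this decoder have been computed for particular families of encodings. We ask which pairs of bias and variance curves it can produce when the encoding is unrestricted. For a positive, continuously differentiable prior on a bounded range, the continuous pairs attainable in the small-noise limit are exactly those that satisfy one family of linear inequalities, in which the variance is weighted by a Hardy–Littlewood maximal function. A version for the bias and squared error holds for any prior with finite variance, in any dimension.

For the same priors on a bounded range, we obtain three further sharp results. First, the relation between bias, variance and prior found by Prat-Carrabin and Woodford holds for every encoding with monotone likelihood ratios, in an averaged form and with squared error in place of variance. Its error is at most of the order of the 4/3 power of the mean squared error. Second, with other encodings, the $L^2$ norm of the cumulative bias can exceed the predicted value by any factor below $1+\sqrt2$, and never by more than $1+\sqrt2$. Third, Wei and Stocker's "law of human perception", with coefficient $c$, holds exactly for some noisy encoding if and only if $c\notin[0,1/\nu]$. Here $\nu\ge1$ is an explicit index of the prior, equal to 1 when the prior is unimodal.

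## 1 Introduction

In encoding-decoding models of perception, a stimulus gives rise to a noisy internal representation, from which the observer forms an estimate. The experimenter seldom has access to the representation. What can be measured, for each stimulus $x$, is the bias $b(x)$ and the variance $v(x)$ of the estimate. A hypothesis about the decoder is therefore tested through what it implies for these two curves.

For the Bayesian mean, Prat-Carrabin and Woodford [1] approximate both curves when the representation consists of many independent signals (see also [2]). Eliminating the Fisher information from their two formulas leaves a relation between the bias, the variance and the prior density $\pi$:
$$\pi b\simeq(\pi v)'.\tag{1}$$
If the encoding is efficient, then $v\propto\pi^{-\gamma}$ for a task-dependent exponent $\gamma$. Equation (1) then becomes the "law of human perception" of Wei and Stocker [3],
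$$b=c\,v',\tag{2}$$
with $c=(\gamma-1)/\gamma$. Related expansions cover other decoders [4, 5].

These derivations combine a hypothesis about the decoder with a model of the encoder. Less is known about what the decoder implies by itself. A noisy Bayesian mean cannot be unbiased [6], and its bias cannot point away from one central value everywhere [1]. But these facts do not say which variance curves can accompany a given bias curve. Nor do they say how far Eq. (1) can fail, or whether any observer can obey Eq. (2) exactly.

Here we answer these questions for positive, continuously differentiable priors on a bounded range. We derive an inequality between bias and squared error that every encoding satisfies, and show that it is the only constraint on continuous small-noise limits. We then bound the error in an averaged form of Eq. (1), for monotone encodings and for arbitrary ones. Finally, we find all the coefficients $c$ for which Eq. (2) can hold exactly. Proofs not given in the main text are in the Supplementary Materials.

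## 2 Constraints on the bias and variance of the Bayesian mean

Unless stated otherwise, the stimulus $x$ lies in $[0,1]$ and has a positive prior density $\pi\in C^1[0,1]$. An *encoding* is any conditional distribution of a representation $r$ given $x$. The estimate is $\hat x=\mathbb E[x|r]$ and its error is $e=\hat x-x$. We write
$$b(x)=\mathbb E[e|x],\qquad v(x)=\operatorname{Var}[\hat x|x],\qquad s(x)=\mathbb E[e^2|x]=v(x)+b(x)^2,\qquad D=\mathbb E[e^2].$$
These are exact quantities. They are defined up to null sets, and we use continuous versions when these exist. Expectations of functions of $x$ are taken under the prior. An encoding is *noisy* if $D>0$.

For a Lipschitz function $\alpha$ on $[0,1]$, let
$$S(x,y)=\frac{\alpha(y)-\alpha(x)}{y-x},\qquad M\alpha(x)=\sup_{y\ne x}S(x,y).\tag{3}$$
The slope $S(x,y)$ is the average of $\alpha'$ between $x$ and $y$. Thus $M\alpha$ is the uncentered Hardy–Littlewood maximal function of $\alpha'$, taken without absolute values.

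Since $\mathbb E[e|r]=0$, we have $\mathbb E[e\,\alpha(\hat x)]=0$. Hence $-\mathbb E[\alpha b]=\mathbb E[e(\alpha(\hat x)-\alpha(x))]\le\mathbb E[e^2M\alpha(x)]$, that is,
$$\mathbb E\big[\alpha\,b+(M\alpha)\,s\big]\ge0\qquad\text{for every Lipschitz }\alpha.\tag{4}$$

This inequality contains the known obstructions. The choices $\alpha=\pm1$ and $\alpha=\pm x$ give
$$\mathbb E[b]=0,\qquad \mathbb E[xb+s]=0,\tag{5}$$
so an unbiased Bayesian mean is noiseless. Now define the *cumulative bias* $w(z)=\int_0^z\pi b\,dx$, for which $\mathbb E[\alpha b]=-\int\alpha'w\,dx$. Decreasing functions $\alpha$ give $w\ge0$, which excludes the globally anti-Bayesian biases of Ref. [1].

### 2.1 The small-noise regime

In the regime studied in Ref. [1], $b$ and $v$ are both of order $1/n$, so $s$ and $v$ agree to leading order. Call a pair $(B,V)$ of continuous functions *admissible* if $V\ge0$ and Eq. (4) holds with $(B,V)$ in place of $(b,s)$. Admissible pairs belong to the space
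$$\mathcal E=\{(B,V)\in C[0,1]\times C[0,1]:\ \mathbb E[B]=0,\ \mathbb E[xB+V]=0\},$$
which we equip with the uniform norm. Our main result is the converse of Eq. (4).

**Theorem 1.** *A pair $(B,V)$ of continuous functions is admissible if and only if there are encodings such that $nb_n\to B$ and $nv_n\to V$ uniformly.*

*Moreover, the admissible set has non-empty interior in $\mathcal E$. For each pair in this interior and each sufficiently small $\varepsilon>0$, some encoding has exactly $b=\varepsilon B$ and $s=\varepsilon V$.*

The encodings in the proof usually reveal the stimulus, and occasionally reveal only an unordered pair that contains it. After a suitable change of variables, their bias and squared error are both linear in one positive kernel. We then show that every linear constraint on these encodings follows from Eq. (4).

As an example, take the uniform prior and $B(x)=\frac12-x$. An encoding that is blank with probability $1/n$, and exact otherwise, produces this bias together with $V=(x-\frac12)^2$. For this variance, Eq. (1) predicts a bias of the opposite sign. The same bias cannot be combined with $V=7x^6/12$, although that pair satisfies Eq. (5) and $w\ge0$. Indeed, Eq. (4) requires $V(1)\le-B(1)$ (Section B).

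### 2.2 Larger noise and other priors

At a fixed noise level there are additional constraints, because the probability of confusing a stimulus with others cannot exceed one. The standard convexification argument of information design [7, 8] gives the complete list.

**Proposition 1.** *Bounded measurable functions $b$ and $s$ are the bias and squared error of some encoding if and only if $\mathbb E[\theta+\alpha b+\beta s]\ge0$ for all continuous $\alpha$, $\beta$ and $\theta\ge0$ such that, whenever $x<y$ and $0<p<1$,*
$$S(x,y)\le p\beta(x)+(1-p)\beta(y)+\frac1{(y-x)^2}\Big(\frac{\theta(x)}p+\frac{\theta(y)}{1-p}\Big).\tag{6}$$

With $\theta=0$, Eq. (6) reduces to $\beta\ge M\alpha$.

The small-noise characterization extends to unbounded and multidimensional stimuli if uniform convergence is replaced by convergence in mean. In $\mathbb R^d$, let $s(x)=\mathbb E[|e|^2\,|\,x]$. A *test pair* consists of a Borel vector field $\alpha$ of at most linear growth and a bounded Borel function $\beta$ such that
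$$(\alpha(y)-\alpha(x))\cdot(y-x)\le\beta(x)|y-x|^2$$
for all $x,y$ in some set of prior probability one.

**Theorem 2.** *Let the prior be any distribution on $\mathbb R^d$ with finite second moment. A pair $(B,V)$ with finite norm $\mathbb E[(1+|x|)|B|+|V|]$ is the limit in this norm of $(nb_n,ns_n)$, for some sequence of encodings, if and only if $\mathbb E[\alpha\cdot B+\beta V]\ge0$ for every test pair.*

## 3 Behavior with monotone and non-monotone encodings

The averaged form of Eq. (1) is $\mathbb E[\alpha b+\alpha's]\simeq0$ for smooth $\alpha$, which says that $w\simeq\pi s$ in a weak sense. It has the local slope $\alpha'$ where Eq. (4) has the largest slope $M\alpha$. The difference comes from large errors. Expanding $\mathbb E[e\,\alpha(\hat x)]=0$ around $x$, as in Stein's method [9], gives for every encoding
$$\big|\mathbb E[\alpha b+\alpha's]\big|\le\tfrac12\|\alpha''\|_\infty\,\mathbb E|e|^3.\tag{7}$$
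The averaged relation thus holds up to $o(D)$ whenever $\mathbb E|e|^3=o(D)$, however the signals are correlated.

A qualitative property of the encoding guarantees this moment condition. Call an encoding *monotone* if, for all intervals $A<A'$ and $C<C'$,
$$P(A\times C')\,P(A'\times C)\le P(A\times C)\,P(A'\times C'),\tag{8}$$
where $P$ is the joint law of $(x,\hat x)$. This is total positivity of order two [10]. It holds when $r$ is a scalar with monotone likelihood ratios, since $\hat x$ is then nondecreasing in $r$. In particular, it holds for any nondecreasing transducer, even a discontinuous one, followed by additive Gaussian or other log-concave noise.

**Theorem 3.** *For every monotone encoding and every $\alpha\in C^2[0,1]$,*
$$\big|\mathbb E[\alpha b+\alpha's]\big|\le80\,(\min\pi)^{-1/3}\,\|\alpha''\|_\infty\,D^{4/3}.\tag{9}$$
*The exponent $4/3$ cannot be increased, even for the uniform prior.*

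Suppose, for instance, that monotone encodings have $D_n=O(1/n)$ and that $(nb_n,nv_n)\to(B,V)$ locally uniformly on $(0,1)$. Then Eq. (9) gives $\pi B=(\pi V)'$ in the sense of distributions. No independence assumption or Fisher information is needed.

Without monotonicity, $w$ may differ from $\pi s$ at leading order, but its size is still limited.

**Theorem 4.** *Let $1<p<\infty$ and $1/p+1/q=1$, and let $C_p$ be the positive root of $(p-1)C^p-pC^{p-1}-1=0$. Every encoding satisfies*
$$\|w\|_{L^q(dx)}\le C_p\,\|\pi s\|_{L^q(dx)}.\tag{10}$$
*For each prior this constant is the best possible, even among encodings with arbitrarily small $D$. In particular, $C_2=1+\sqrt2$.*

The number $C_p$ is the norm of the uncentered maximal operator, computed by Grafakos and Montgomery-Smith [11]. Near-extremal functions for that operator yield near-extremal encodings.

## 4 The law of human perception with different priors

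We now ask whether any encoding, efficient or not, satisfies Eq. (2) at every stimulus. The answer depends on the prior through one number,
$$\nu=1+\min_{t\in[0,1]}\ \max_{x\in[0,1]}\ (x-t)\frac{\pi'(x)}{\pi(x)}.\tag{11}$$
We have $\nu\ge1$, with equality exactly when the prior is unimodal. In general, $\nu$ is the smallest index for which the prior is $\nu$-unimodal about some point of its range, in the sense of Olshen and Savage [12].

**Theorem 5.** *If $0\le c\le1/\nu$, no noisy encoding has an absolutely continuous variance with $b=cv'$ almost everywhere. For every other real $c$, there are encodings with arbitrarily small $D$ whose variance is positive and continuously differentiable, and for which $b=cv'$ on all of $[0,1]$.*

The first half has a short proof. For a minimizing $t$ in Eq. (11), we have $((x-t)\pi)'\le\nu\pi$. Integration by parts gives $\mathbb E[(x-t)v']\ge-\nu\,\mathbb E[v]$, because the boundary terms are nonnegative. Together with Eq. (5), this yields, for $0\le c\le1/\nu$,
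$$\mathbb E\big[(x-t)(cv'-b)\big]\ \ge\ (1-c\nu)\,\mathbb E[v]+\mathbb E[b^2]\ \ge\ (1-c\nu)D.\tag{12}$$
If $b=cv'$, then $b=0$, and so $D=0$. The second half, proved in Section F, says that there is no other obstruction.

Table 1 applies the theorem to the coefficients derived in Ref. [1].

**Table 1: Whether the law can hold exactly depends on the task and on the prior.** The values of $\gamma$ and $c$ are those of Ref. [1]. The last column gives the positive $C^1$ priors on $[0,1]$ for which some noisy encoding has $b=cv'$.

| Encoding objective | $\gamma$ | $c$ | Priors |
|---|---|---|---|
| Squared error | 2/3 | −1/2 | all |
| Discrimination threshold | 1 | 0 | none |
| Discrimination, proportional rewards | 4/3 | 1/4 | those with $\nu>4$ |
| Discrimination, constant rewards; mutual information | 2 | 1/2 | those with $\nu>2$ |

For example, let $\pi(x)\propto\exp(k(x-\frac12)^2)$. Then $\nu=1+\max(k,0)/2$. The law with $c=1/2$ can hold exactly if and only if $k>2$, and the law with $c=1/4$ if and only if $k>6$.

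The impossibility also holds on the real line, for locally absolutely continuous $v$ and any positive $C^1$ prior with finite variance that satisfies $((x-t)\pi)'\le\nu\pi$. One integrates by parts on $[-R,R]$ and lets $R\to\infty$. A Gaussian prior therefore excludes every $c\in[0,1]$.

For $0\le c<1/\nu$, Eq. (12) shows that the averaged departure from the law is at least of order $D$. This is compatible with pointwise small-noise approximations, since the departure may concentrate at extreme stimuli, as it does in the simulations of Ref. [1].

## 5 Discussion

We have separated what follows from Bayesian-mean decoding from what follows from a model of the encoding. In the small-noise limit, the decoder alone imposes Eq. (4) and nothing more. Adding monotonicity yields Eq. (1). A leading-order violation of Eq. (1) is therefore evidence against monotone encoding or against the decoder, whereas a violation of Eq. (4) rules out the Bayesian mean with the assumed prior. Since Eq. (4) is linear in $\pi$, measured curves also confine the observer's prior to a convex set, without any model of the encoding.

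The expansions of Refs. [1–5] are pointwise and concern regular families of encodings. Theorem 3 is an averaged statement, but it holds at every noise level and uniformly over all monotone encodings. The impossibility result of Ref. [1] shows that, for a unimodal prior and $\gamma>1$, Eq. (2) cannot hold everywhere *together with* $v\propto\pi^{-\gamma}$. Theorem 5 leaves the shape of the variance free and supplies a converse.

The closest exact results come from information design. Saeedi and Shourideh [13] treat the bias alone. They show that a nondecreasing mean estimate $x+b(x)$ is attainable exactly when it is a mean-preserving contraction of $x$. Doval and Smolin [8] describe the attainable profiles of state-wise expected payoffs, for finitely many states, as a section of a convex hull. Proposition 1 adapts that approach. Signals that pool two states are also familiar in this literature [14, 15]. To our knowledge, the description of the joint constraints on bias and variance by a maximal function is new, as are the sharp statements of Theorems 3–5.

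Our results assume that the observer knows the prior and reports the posterior mean without further noise. The encodings constructed for the converses make rare, large errors, and we do not claim that they are efficient or biologically realistic. On unbounded ranges we have proved Theorem 2 and the impossibility half of Theorem 5, but not the existence half.

---

# Supplementary Materials

## A Pair encodings

For a continuous kernel $a$ on $[0,1]^2$, let $a^*(x,y)=a(y,x)$, and define $Ta=(B_a,V_a)$ by
$$B_a(x)=\int(y-x)\,(a+a^*)(x,y)\,\pi(y)\,dy,\qquad V_a(x)=\int(y-x)^2a(x,y)\,\pi(y)\,dy.\tag{13}$$
Exchanging $x$ and $y$ in the term containing $a^*$ gives
$$\mathbb E[\alpha B_a+\beta V_a]=\iint\Big[\beta(x)(y-x)^2-(\alpha(y)-\alpha(x))(y-x)\Big]a(x,y)\,\pi(x)\pi(y)\,dx\,dy.\tag{14}$$
Taking $(\alpha,\beta)=(1,0)$ and $(x,1)$ shows that $T$ maps into $\mathcal E$. Taking $\beta=M\alpha$ shows that the convex cone
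$$\mathcal K=\{Ta:\ a\text{ continuous and strictly positive}\}$$
consists of admissible pairs.

**Lemma 1.** *Let $a>0$ and $\kappa=(a+a^*)^2/a$. If $0<\varepsilon\le1/\sup\kappa$, some encoding has $(b,s)=\varepsilon\,Ta$.*

*Proof.* Given $x$, draw a partner $y$ from the sub-probability $\varepsilon\kappa(x,y)\pi(y)\,dy$, and let $r$ be the unordered pair $\{x,y\}$. With the remaining probability let $r=\{x\}$, in which case $e=0$.

Given $r=\{x,y\}$, the posterior odds of $y$ against $x$ are $\kappa(y,x)/\kappa(x,y)=a(x,y)/a(y,x)$. When the stimulus is $x$, the error is therefore $e=(y-x)\,a/(a+a^*)$. Hence $\kappa e=(y-x)(a+a^*)$ and $\kappa e^2=(y-x)^2a$. Integrating over $y$ gives the claim. ∎

**Lemma 2.** *The map $T$ is onto $\mathcal E$. Consequently, $\mathcal K$ is open in $\mathcal E$, and any pairs converging to $Ta$ in $\mathcal E$ are images of kernels converging uniformly to $a$.*

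*Proof.* On $C[0,1]$, define
$$L\varphi(x)=\int(y-x)^2(\varphi(x)-\varphi(y))\pi(y)\,dy.$$
This operator is multiplication by a positive continuous function minus an operator of finite rank. It is therefore Fredholm of index zero. Its kernel consists of the constants, because
$$\mathbb E[\varphi L\varphi]=\tfrac12\iint(y-x)^2(\varphi(x)-\varphi(y))^2\pi(x)\pi(y)\,dx\,dy.$$
Its range has codimension one and consists of mean-zero functions, so it contains all of them.

Let $(B,V)\in\mathcal E$. Solve $L\varphi=B$ and put $a_1=\frac12(y-x)(\varphi(x)-\varphi(y))$. This kernel is symmetric, so $B_{a_1}=B$. Since $Ta_1\in\mathcal E$, the function $V-V_{a_1}$ has mean zero.

Solve $L\psi=V-V_{a_1}$ and put $a_2=\psi(x)-\psi(y)$. This kernel is antisymmetric, so $Ta_2=(0,V-V_{a_1})$. Thus $T(a_1+a_2)=(B,V)$. The remaining claims follow from the open mapping theorem. ∎

Every continuous linear functional on $C[0,1]\times C[0,1]$ has the form
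$$\Lambda(B,V)=\int\pi B\,d\xi+\int\pi V\,d\zeta,$$
where $\xi$ and $\zeta$ are finite signed measures. By the computation leading to Eq. (14), $\Lambda\ge0$ on $\mathcal K$ if and only if
$$(y-x)^2\,\zeta(dx)\,dy+(y-x)\big[\xi(dx)\,dy-dx\,\xi(dy)\big]\ge0\tag{15}$$
as a measure on $[0,1]^2$.

## B The small-noise characterization

We first show that every admissible pair $(B,V)$ lies in the closure of $\mathcal K$. By the Hahn–Banach theorem, it suffices to show that Eq. (15) implies $\Lambda(B,V)\ge0$. We treat the open interval and the endpoints separately.

**The open interval.** Let $\xi^\circ$ and $\zeta^\circ$ be the restrictions of the two measures to $(0,1)$. Let $\phi_\delta$ be a smooth probability density supported in $(-\delta,\delta)$, and put $\xi_\delta=\phi_\delta*\xi^\circ$ and $\zeta_\delta=\phi_\delta*\zeta^\circ$.

Average Eq. (15) over the translations $(x,y)\mapsto(x+t,y+t)$, with weight $\phi_\delta(t)$. These translations preserve $y-x$, so
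$$(y-x)^2\zeta_\delta(x)\ge(y-x)(\xi_\delta(y)-\xi_\delta(x))\qquad\text{on }[\delta,1-\delta]^2.$$
The functions
$$\alpha_\delta(x)=\xi_\delta(\delta+(1-2\delta)x),\qquad\beta_\delta(x)=(1-2\delta)\,\zeta_\delta(\delta+(1-2\delta)x)$$
therefore satisfy $\beta_\delta\ge M\alpha_\delta$ on $[0,1]$. Admissibility gives $\mathbb E[\alpha_\delta B+\beta_\delta V]\ge0$.

For continuous $f$, the integral $\int_0^1f(x)\phi_\delta(\delta+(1-2\delta)x-z)\,dx$ is bounded by $\|f\|_\infty/(1-2\delta)$, and it tends to $f(z)$ for each $z\in(0,1)$ as $\delta\to0$. Dominated convergence yields
$$\int\pi B\,d\xi^\circ+\int\pi V\,d\zeta^\circ\ge0.$$

**The endpoints.** Restricting Eq. (15) to $(0,1)\times\{1\}$ gives $\xi\{1\}\le0$. Restricting it to $\{1\}\times(0,1)$ gives $(1-y)\zeta\{1\}\ge\xi\{1\}$ for $0<y<1$, and hence $\zeta\{1\}\ge\xi\{1\}$. The contribution of the point 1 to $\Lambda(B,V)$ is thus at least $\pi(1)\,\xi\{1\}\,(B(1)+V(1))$.

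It remains to show that $B(1)+V(1)\le0$. For $0<z<1$, take $\alpha(x)=-(x-z)_+$. Then $M\alpha(x)=0$ for $x\le z$, and $M\alpha(x)=-(x-z)/x$ for $x>z$. Admissibility gives
$$\int_z^1(x-z)\big(B(x)+V(x)/x\big)\pi(x)\,dx\le0.$$
Dividing by $(1-z)^2$ and letting $z\to1$ proves the claim. The endpoint 0 is symmetric.

**Proof of Theorem 1.** The admissible set is closed and contains $\mathcal K$, so by the above it equals the closure of $\mathcal K$. Since $\mathcal K$ is non-empty, convex and open in $\mathcal E$, it is the interior of its closure. Lemma 1 now gives the second assertion.

For an admissible pair, choose positive kernels with $Ta_k\to(B,V)$. Let $k=k(n)\to\infty$ slowly enough that Lemma 1 applies with $\varepsilon=1/n$ for all large $n$. Then $nb_n=B_{a_k}\to B$ and $nv_n=V_{a_k}-B_{a_k}^2/n\to V$.

Conversely, if $nb_n\to B$ and $nv_n\to V$ uniformly, then $ns_n\to V$ uniformly, and Eq. (4) passes to the limit. ∎

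## C Larger noise and other priors

**Proof of Proposition 1.** For a probability measure $\mu$ on $[0,1]$ with mean $\bar\mu$, define the triple of measures
$$\Phi(\mu)=\big(\mu,\ (\bar\mu-x)\mu,\ (\bar\mu-x)^2\mu\big).$$
If $\tau$ is the law of the posterior under an encoding, then $(\pi,\pi b,\pi s)=\int\Phi\,d\tau$. Conversely, any probability $\tau$ satisfying this equation comes from an encoding: draw $\mu$ from $\tau$, draw $x$ from $\mu$, and set $r=\mu$.

The map $\Phi$ is weak-* continuous, so the set of all triples $\int\Phi\,d\tau$ is compact and convex. By separation, with constants absorbed into $\theta$, the pair $(b,s)$ is attainable if and only if $\mathbb E[\theta+\alpha b+\beta s]\ge0$ for all continuous triples such that
$$\int\big[\theta(x)+\alpha(x)(\bar\mu-x)+\beta(x)(\bar\mu-x)^2\big]\,\mu(dx)\ge0\qquad\text{for all }\mu.$$
Every $\mu$ is a mixture of laws that have the same mean and at most two support points, so it suffices to test these. Point masses give $\theta\ge0$. The law $(1-p)\delta_x+p\delta_y$ gives Eq. (6), after division by $p(1-p)(y-x)^2$. ∎

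**Proof of Theorem 2.** For necessity, fix a test pair. Almost every posterior $\mu$, with mean $\hat x$, satisfies
$$\int\alpha(x)\cdot(x-\hat x)\,d\mu=\tfrac12\iint(\alpha(x)-\alpha(y))\cdot(x-y)\,d\mu\,d\mu\le\tfrac12\iint\min(\beta(x),\beta(y))\,|x-y|^2\,d\mu\,d\mu.$$
For every Borel set $A$,
$$\tfrac12\iint_{A\times A}|x-y|^2\,d\mu\,d\mu=\mu(A)\int_A|x-\hat x|^2d\mu-\Big|\int_A(x-\hat x)\,d\mu\Big|^2\le\int_A|x-\hat x|^2d\mu,$$
with equality for $A=\mathbb R^d$. With $\beta_0=\inf\beta$, write
$$\min(\beta(x),\beta(y))=\beta_0+\int_{\beta_0}^\infty\mathbf 1_{\beta(x)>t}\,\mathbf 1_{\beta(y)>t}\,dt.$$
Use the equality for the constant term and the inequality for $A=\{\beta>t\}$. This gives $\int\alpha\cdot(x-\hat x)\,d\mu\le\int\beta\,|x-\hat x|^2d\mu$. Averaging over $r$ yields $\mathbb E[\alpha\cdot b+\beta s]\ge0$, which is preserved under scaling and under limits in the stated norm.

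For sufficiency, use measurable kernels that are bounded above and bounded away from zero. Equations (13) and (14) and Lemma 1 remain valid, with scalar products and with $\pi(dy)$ in place of $\pi(y)\,dy$. The pairs $Ta$ have finite norm because the prior has a finite second moment.

Suppose that $(B,V)$ is outside the closure of these pairs. Separation gives $\alpha$ of at most linear growth and a bounded $\beta$ such that $\mathbb E[\alpha\cdot B+\beta V]<0$, while Eq. (14) is nonnegative for every kernel. The inequality defining test pairs then holds for $\pi\otimes\pi$-almost every $(x,y)$.

By Lusin's theorem, $\alpha$ and $\beta$ are continuous on each of an increasing sequence of compact sets $K_j$ with $\pi(K_j)\to1$. Replace $K_j$ by the support of the restriction of $\pi$ to $K_j$. By continuity, the inequality holds everywhere on $K_j\times K_j$, and hence for all $x,y\in\bigcup_jK_j$. Thus $(\alpha,\beta)$ is a test pair, a contradiction. The encodings are now chosen as in the proof of Theorem 1. ∎

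## D Monotone encodings

**Proof of Theorem 3.** Assume $D>0$. Put $m=\min\pi$ and $h_0=(D/m)^{1/3}$, and fix $h\ge h_0$. For $3h\le z\le1-2h$, consider the intervals
$$A=[0,z-3h],\qquad A'=(z-h,z+h),\qquad C=(z-2h,z+2h),\qquad C'=[z+2h,1].$$
Chebyshev's inequality gives
$$P(A'\times C)\ge2mh-D/h^2\ge mh,\qquad P(A\times C)\le D/h^2.$$
Moreover, $e>h$ on $A'\times C'$. Equation (8) therefore yields
$$\Pr(x\le z-3h,\ \hat x\ge z+2h)\le\frac D{mh^3}\Pr(|x-z|<h,\ e>h).$$
For other real $z$ the left side is zero. Integrating over $z$ gives
$$\mathbb E(e-5h)_+\le\frac{2D}{mh^2}\Pr(e>h).$$
Adding the mirror-image bound and using Chebyshev's inequality again, we obtain
$$\mathbb E(|e|-5h)_+\le\frac{2D^2}{mh^4}\qquad(h\ge h_0).$$

Now $|e|^3=6\int_0^\infty t(|e|-t)_+\,dt$ and $t(|e|-t)_+\le e^2/4$. Splitting the integral at $t=5h_0$,
$$\mathbb E|e|^3\le\tfrac{15}2Dh_0+\frac{300D^2}m\int_{h_0}^\infty\frac{dh}{h^3}=\tfrac{315}2\,Dh_0.$$
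With Eq. (7), this proves Eq. (9).

For sharpness, take the uniform prior. Reveal $x$ when $x>h$. When $x\le h$, send "high" with probability $(x/h)^2$, and "low" otherwise. The order of stimuli and estimates can be reversed only within $[0,h]$, where the likelihood ratio is increasing, so Eq. (8) holds. The two posteriors have the following moments.

| Signal | Probability | Mean | Variance | Third central moment |
|---|---|---|---|---|
| high | $h/3$ | $3h/4$ | $3h^2/80$ | $-h^3/160$ |
| low | $2h/3$ | $3h/8$ | $19h^2/320$ | $7h^3/1280$ |

Hence $D=5h^3/96$. For $\alpha(x)=x^2$, we have $\mathbb E[\alpha b+\alpha's]=-\mathbb E[e^3]=h^4/640$, a fixed positive multiple of $D^{4/3}$. ∎

## E The largest cumulative bias

We use the theorem of Ref. [11]: for $1<p<\infty$, the operator
$$\mathcal Mg(x)=\sup_{J\ni x}\frac1{|J|}\int_J|g|,$$
where $J$ ranges over intervals, has norm $C_p$ on $L^p(\mathbb R)$.

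**Proof of Theorem 4.** Let $g$ be bounded and supported in $[0,1]$, and let $\alpha$ be a primitive of $g$. Equation (4) and Hölder's inequality give
$$\int gw\le\int(\mathcal Mg)\,\pi s\le C_p\|g\|_p\|\pi s\|_q.$$
Equation (10) follows by duality.

For sharpness, fix $0<C<C_p$. There are a continuous, compactly supported $g\ge0$ and a bounded interval $J$ containing its support such that $\|\mathcal Mg\|_{L^p(J)}>C\|g\|_p$. By translation and scaling, we may take $J=[0,1]$. Let $\alpha$ again be a primitive of $g$.

On $[0,1]$ we have $\mathcal Mg=M\alpha$. Indeed, an average over an interval containing $x$ is at most the larger of the two one-sided averages, and cutting an interval down to $[0,1]$ does not lower the average. The slope $S$ extends continuously to the diagonal, so $u=(M\alpha)^{p-1}$ is continuous and positive. Define
$$a_N(x,y)=\frac{u(x)\exp(NS(x,y))}{\pi(x)\pi(y)\int_0^1(t-x)^2\exp(NS(x,t))\,dt}.$$
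For any small enough $\varepsilon$, the encoding of Lemma 1 has $\pi s=\varepsilon u$. By Eq. (14),
$$\frac1\varepsilon\int gw=\int u(x)\,\frac{\int S(x,y)(y-x)^2\exp(NS(x,y))\,dy}{\int(y-x)^2\exp(NS(x,y))\,dy}\,dx.$$
As $N\to\infty$, the ratio converges boundedly to $M\alpha(x)$, so the right side tends to $\|M\alpha\|_p^p$. Since $\|u\|_q=\|M\alpha\|_p^{p-1}$, for large $N$ we obtain
$$\frac{\|w\|_q}{\|\pi s\|_q}\ge\frac{\int gw}{\varepsilon\|g\|_p\|u\|_q}>C.\qquad∎$$

## F Encodings that obey the law exactly

We prove the second half of Theorem 5. Fix $c\notin[0,1/\nu]$, put $\rho=\pi'/\pi$, and let
$$\mathcal L=\{(cV',V):V\in C^1[0,1]\}.$$
We show that no functional separates $\mathcal L$ from $\mathcal K$, and deduce that the two sets meet. We then correct for the difference between squared error and variance.

### F.1 No separating functional exists

**Lemma 3.** *If $\Lambda\ge0$ on $\mathcal K$ and $\Lambda=0$ on $\mathcal L$, then $\Lambda=0$.*

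*Proof.* Let $G(x)=\int_{[0,x]}\pi\,d\zeta$. Taking $V=1$ gives $G(1)=0$, so $\int\pi V\,d\zeta=-\int V'G\,dx$ for every $V\in C^1$. Since $\Lambda$ vanishes on $\mathcal L$, we have $c\pi\,\xi=G\,dx$.

Thus $\xi=\alpha\,dx$, where $\alpha=G/(c\pi)$ has bounded variation. Define $\alpha(0)$ and $\alpha(1)$ by one-sided limits. Then
$$\zeta=c\,(d\alpha+\rho\alpha\,dx)\ \text{ on }(0,1),\qquad\zeta\{0\}=c\,\alpha(0),\qquad\zeta\{1\}=-c\,\alpha(1).\tag{16}$$
It suffices to show that $\alpha=0$.

Off the diagonal, Eq. (15) now reads $\zeta(dx)\,dy\ge S(x,y)\,dx\,dy$. The singular part of $\zeta$ is therefore nonnegative, and in particular
$$c\,\alpha(0)\ge0\ge c\,\alpha(1).\tag{17}$$
Let $\beta=c(\alpha'+\rho\alpha)$ be the density of the absolutely continuous part of $\zeta$. For almost every $x$,
$$\beta(x)\ge S(x,y)\ \text{ for almost every }y,\qquad\text{and hence}\qquad\beta(x)\ge\alpha'(x).\tag{18}$$

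*Case 1: $c<0$ or $c>1$.* Let $H=\pi^{c/(c-1)}\alpha$. On $(0,1)$,
$$(c-1)\,dH=\pi^{c/(c-1)}\big[(c-1)\,d\alpha+c\rho\alpha\,dx\big].$$
The absolutely continuous part of the bracket has density $\beta-\alpha'\ge0$. Its singular part is that of $\zeta$ multiplied by $(c-1)/c>0$. Since $c$ and $c-1$ have the same sign, $cH$ is nondecreasing. Equation (17) then forces $H=0$.

*Case 2: $1/\nu<c\le1$.* By Eq. (16), $\alpha$ has no downward jumps. Suppose it had an upward jump at $z$. Letting $y\downarrow z$ in Eq. (18) would give $\beta(x)\ge\eta/(z-x)$ for some $\eta>0$ and almost every $x<z$ near $z$. This contradicts the integrability of $\beta$. So $\alpha$ is continuous, and for almost every $x$, Eq. (18) holds for all $y\ne x$.

By Eq. (17), $\alpha$ has a zero. For any zero $t$, Eqs. (16) and (18) give
$$c\,d(\pi\alpha)\ge\frac{\pi\alpha}{x-t}\,dx\qquad\text{on }(0,1)\setminus\{t\}.$$
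Hence $H_t=|x-t|^{-1/c}\pi\alpha$ is nondecreasing on $[0,t)$ and on $(t,1]$. With Eq. (17), this shows that $\alpha\ge0$ to the left of $t$ and $\alpha\le0$ to its right.

Suppose that $t$ is the only zero, so that $\alpha(x)/(x-t)<0$ for all $x\ne t$. Combining the two bounds in Eq. (18), with weights $c$ and $1-c$, gives
$$c(\alpha'+\rho\alpha)=\beta\ge c\,\alpha'+(1-c)\frac{\alpha}{x-t}\qquad\text{almost everywhere.}$$
Cancel $c\alpha'$ and divide by the negative quantity $\alpha/(x-t)$. This yields $c(x-t)\rho(x)\le1-c$, almost everywhere and then everywhere by continuity. Thus $\nu\le1/c$, contrary to assumption.

There are therefore two zeros $t_1<t_2$, and the sign conditions give $\alpha=0$ on $[t_1,t_2]$. On $[t_2,1]$, the function $H_{t_1}$ is nondecreasing and nonpositive, and it starts at zero, so it vanishes. The same argument with $H_{t_2}$ applies on $[0,t_1]$. Hence $\alpha=0$. ∎

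### F.2 Construction of the encodings

Let $\ell_1(B,V)=\mathbb E[B]$ and $\ell_2(B,V)=\mathbb E[xB+V]$. These functionals are linearly independent and vanish on $\mathcal K$. By Lemma 3, no nonzero combination of them vanishes on $\mathcal L$. Thus $(\ell_1,\ell_2)$ maps $\mathcal L$ onto $\mathbb R^2$, and $\mathcal L$ contains a complement of $\mathcal E$. By Lemma 2, the convex set $\mathcal K+\mathcal L$ is then open in $C[0,1]\times C[0,1]$.

If this set did not contain 0, some functional would be strictly positive on it. That functional would vanish on the subspace $\mathcal L$ and be positive on $\mathcal K$, contradicting Lemma 3. Hence there are $V\in C^1[0,1]$ and a continuous kernel $a>0$ with
$$(cV',V)=Ta.$$
In particular, $V>0$.

Choose $W\in C^1[0,1]$ such that $\ell_1(cW',W)=0$ and $\ell_2(cW',W)=1$, and put $V_\tau=V+\tau W$. The pair
$$Q=\big(cV_\tau',\ V_\tau+\varepsilon c^2(V_\tau')^2\big)$$
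has $\ell_1(Q)=0$ and $\ell_2(Q)=\tau+\varepsilon c^2\,\mathbb E[(V_\tau')^2]$. The implicit function theorem gives $\tau=\tau(\varepsilon)=O(\varepsilon)$ for which $\ell_2(Q)=0$.

With this choice, $Q\to Ta$ in $\mathcal E$ as $\varepsilon\to0$. By Lemma 2, $Q=Ta_\varepsilon$ with $a_\varepsilon\to a$ uniformly. For small $\varepsilon$, Lemma 1 applies to $a_\varepsilon$ and provides an encoding with
$$b=\varepsilon cV_\tau',\qquad s=\varepsilon V_\tau+b^2.$$
Its variance is $v=\varepsilon V_\tau>0$. Therefore $b=cv'$ at every stimulus, and $D=O(\varepsilon)$. ∎
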